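\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\EL}{\mathrm{EL}}
\newcommand{\bs}{\boldsymbol}

\title{Regret Bounds for Hedged Bandits from a Single Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Hedged Bandits method of Tekin, Yoon and van der Schaar, local learners choose
prediction rules by an index policy, and an ensemble learner combines their outputs by
exponential weights. The main theorem on this method bounds the regret of the ensemble
against the best data-dependent local strategy. The available arguments treat the two
layers with separate tools: confidence intervals for all the prediction rules, and a
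potential function for the weights. In this paper, we derive the theorem from one lemma,
whose proof is a short induction. Applied to a randomly drawn local learner, the lemma is
the regret bound for exponential weights. Applied to one prediction rule in each region of
the data space, it makes the rest of the bandit analysis deterministic. The proof is
self-contained, leaves the algorithms and assumptions unchanged, and halves the leading
constant.
\end{abstract}

\section{Introduction}

When the features of a data stream are spread over several sites, learning takes place at
two levels. Each \emph{local learner} (LL) has to discover which of its prediction rules
suits which instances, while an \emph{ensemble learner} (EL) has to discover which LL to
trust. How much accuracy is lost by doing both at once?

Tekin, Yoon and van der Schaar \cite{TYS} answered this question for \emph{Hedged Bandits}
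(HB), in which the LLs run \emph{Instance-based Uniform Partitioning} (IUP) and the EL runs
\emph{Anytime Hedge} (AH). Their main theorem \cite[Theorem~3]{TYS} combines a bound for
IUP \cite[Theorem~1]{TYS} with a bound for AH \cite[Theorem~2]{TYS}. Most of the work goes
into IUP. The rewards of each rule are placed between two auxiliary i.i.d.\ sequences, a
self-normalized concentration inequality is applied to both, and the widths of the
resulting intervals are summed over time. Standard techniques shorten both parts
(Section~\ref{sec:related}), but they still control the estimation error of every rule,
and they still need a separate argument for AH.

In this paper, we prove all three theorems without either of these. The contributions are:
\begin{itemize}
\item We analyze IUP without comparing the estimate of the selected rule with its true
accuracy. The index is computed from the rewards actually collected, so a lower bound on
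the index is already a lower bound on those rewards. Only one tail of one rule per cell
remains to be controlled.
\item We obtain this tail bound and the regret bound for AH as two cases of one lemma. No
concentration inequality or regret bound is quoted, and no series is summed.
\item We recover the main theorem with half of its leading constant.
\end{itemize}
The induction in the lemma adapts a known device for decreasing learning rates
\cite{KV,GO,CZ}, and the treatment of collected rewards is close to regret balancing
\cite{APP}. Section~\ref{sec:related} gives the details.

\section{Problem Description}

We use the model of \cite{TYS}. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm,
and $\I(\cdot)$ denotes an indicator.

The LLs form a set $\mathcal M=\{1,\dots,M\}$. At step $t\in\{1,\dots,T\}$, LL $i$ sees an
instance $X_i(t)\in[0,1]^{d_i}$. It owns a finite set $\mathcal F_i$ of prediction rules.
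Rule $f$ makes a possibly random prediction $\hat Y_f(t)$ of the label $Y(t)$, and its
reward is $R_f(t):=\I(\hat Y_f(t)=Y(t))$. The tuples formed by the instances, the label and
the predictions are i.i.d.\ over $t$. The accuracy of $f\in\mathcal F_i$ at $x$ is the
unknown number
\[
\pi_f(x):=\E[R_f(t)\mid X_i(t)=x].
\]

Having seen its instance, LL $i$ picks a rule $A_i(t)\in\mathcal F_i$ and forwards that
rule's prediction. The EL outputs one of the $M$ predictions it receives, after which the
label is disclosed. The reward of LL $i$ is $V_i(t):=R_{A_i(t)}(t)$. The reward
$R_{\EL}(t)$ of the EL is $1$ if its output is correct and $0$ otherwise. The learners'
random seeds are independent of each other and of the data. We write $x_i(t)$ and $v_i(t)$
for realizations, and $\bs X_i^T:=(X_i(1),\dots,X_i(T))$.

\begin{assumption}\label{ass:holder}
For some $L,\alpha>0$, every rule $f$ of every LL $i$ satisfies
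$|\pi_f(x)-\pi_f(x')|\le L\|x-x'\|^\alpha$ on $[0,1]^{d_i}$.
\end{assumption}

\section{Performance Metrics: Regret}

The \emph{local oracle} (LO) of LL $i$ knows the accuracies, and so attains
$\pi_i^*(x):=\max_{f\in\mathcal F_i}\pi_f(x)$ on instance $x$. The \emph{conditional
regret} of LL $i$ is
\[
\Reg_i(T\mid\bs x_i^T):=\sum_{t=1}^T\pi_i^*(x_i(t))
-\E\Big[\sum_{t=1}^T V_i(t)\,\Big|\,\bs X_i^T=\bs x_i^T\Big].
\]
Its mean over the instances is the \emph{expected regret} $\overline{\Reg}_i(T)$.

The EL has two benchmarks. For fixed rewards $v_i(t)$ of the LLs, its \emph{pseudo-regret}
is
\[
\Reg_{\EL}(T):=\max_{i\in\mathcal M}\sum_{t=1}^T v_i(t)-\E\Big[\sum_{t=1}^T R_{\EL}(t)\Big],
\]
where only the choices of the EL are random. Next, let $i^*$ maximize
$\E[\sum_{t=1}^T\pi_i^*(X_i(t))]$. The \emph{expected regret} of the EL is measured against
this best LO:
\[
\overline{\Reg}_{\EL}(T):=\E\Big[\sum_{t=1}^T\pi_{i^*}^*(X_{i^*}(t))\Big]
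-\E\Big[\sum_{t=1}^T R_{\EL}(t)\Big].
\]

\section{The Instance-based Uniform Partitioning Algorithm for the LLs}

IUP \cite{TYS} takes the horizon $T$ and an integer $m_i\ge1$, and cuts $[0,1]^{d_i}$ into
$m_i^{d_i}$ cubes of side $1/m_i$, which we call \emph{cells}. Let $p_i(t)$ be the cell of
$x_i(t)$. The pair $(f,p)$ is \emph{used} at step $t$ if $A_i(t)=f$ and $p_i(t)=p$. Put
\begin{equation}\label{eq:constants}
B_i:=|\mathcal F_i|\,m_i^{d_i},\qquad
c_i:=\sqrt{2\big(1+2\log(2B_iT^{3/2})\big)},
\end{equation}
so that $B_i$ is the number of pairs. Let $N^i_{f,p}(t)$ count the uses of $(f,p)$ before
step $t$, and let $\hat\pi^i_{f,p}(t)$ be the average reward of these uses. The index of
the pair is
\[
g^i_{f,p}(t):=\hat\pi^i_{f,p}(t)+\frac{c_i}{\sqrt{N^i_{f,p}(t)}},
\]
or $+\infty$ if the pair has not been used. At step $t$, IUP picks a rule $f$ that maximizes
$g^i_{f,p_i(t)}(t)$, with ties broken at random.

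\section{The Anytime Hedge Algorithm for the EL}

Let $L_i(t):=\sum_{s\le t}(1-v_i(s))$ count the mistakes of LL $i$. At step $t$, AH
\cite{TYS} follows LL $i$ with probability
\[
q_i(t):=\frac{\exp(-\eta(t)L_i(t-1))}{\sum_{j\in\mathcal M}\exp(-\eta(t)L_j(t-1))},
\qquad \eta(t):=\sqrt{\frac{\log M}{t}}.
\]
This is Hedge \cite{FS} with a decreasing learning rate. The choices of the EL have no
effect on the LLs.

\section{Analysis of the Regret}

The theorems in this section are numbered as in \cite{TYS}, and each implies its
counterpart there. We begin with the LLs.

\begin{theorem}\label{thm:LL}
\textbf{Regret bounds for LL $i$.} Let LL $i$ run IUP with any $m_i\ge1$. For every
instance sequence $\bs x_i^T$,
\begin{equation}\label{eq:general}
\Reg_i(T\mid\bs x_i^T)\le Ld_i^{\alpha/2}m_i^{-\alpha}T+B_i+c_i\sqrt{B_iT}+\sqrt T.
\end{equation}
If $m_i=\lceil T^{1/(2\alpha+d_i)}\rceil$, then
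\begin{equation}\label{eq:tuned}
\Reg_i(T\mid\bs x_i^T)\le\frac{C_i}{2}\,T^{\frac{\alpha+d_i}{2\alpha+d_i}}
+2^{d_i}|\mathcal F_i|\,T^{\frac{d_i}{2\alpha+d_i}},
\end{equation}
where $C_i:=4c_i|\mathcal F_i|^{1/2}2^{d_i/2}+2Ld_i^{\alpha/2}$. Both bounds also hold for
$\overline{\Reg}_i(T)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:LL}.
\end{proof}

The constant $C_i$ is that of \cite{TYS}, where $2c_i$ is called $A_{m_i}$. The bound given
there for general $m_i$ is $1+2Ld_i^{\alpha/2}m_i^{-\alpha}T+B_i+4c_i\sqrt{B_iT}$. It
exceeds \eqref{eq:general} because $c_i,B_i\ge1$.

\begin{remark}
The reason for \eqref{eq:general} is the following. Suppose that the index of one rule in a
cell never drops below $\mu$. Then a rule that has been used $n$ times in this cell is
picked again only if it has earned at least $n\mu-c_i\sqrt n$ there. It may have earned
this by luck, but lucky rewards count toward the total all the same. Hence there is no need
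to show that poor rules are rarely overestimated.
\end{remark}

The second theorem compares the EL with the best LL in hindsight.

\begin{theorem}\label{thm:AH}
\textbf{Pseudo-regret bound for AH.} For every $T$ and all reward sequences of the LLs, AH
satisfies $\Reg_{\EL}(T)\le2\sqrt{T\log M}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:AH}.
\end{proof}

Together, the two bounds give the main theorem.

\begin{theorem}\label{thm:EL}
\textbf{Regret bound for the EL.} Let the EL run AH, and let each LL $i$ run IUP with
$m_i=\lceil T^{1/(2\alpha+d_i)}\rceil$. Then
\[
\overline{\Reg}_{\EL}(T)\le\frac{C_{i^*}}{2}\,T^{\frac{\alpha+d_{i^*}}{2\alpha+d_{i^*}}}
+2^{d_{i^*}}|\mathcal F_{i^*}|\,T^{\frac{d_{i^*}}{2\alpha+d_{i^*}}}+2\sqrt{T\log M}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:EL}.
\end{proof}

The bound in \cite[Theorem~3]{TYS} has $C_{i^*}$ in place of $C_{i^*}/2$, and an additional
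term $+1$.

\section{Extensions}

\textbf{Irregular prediction rules:} Fix the instances of LL $i$. Suppose only that each
cell $p$ has a fixed rule $f_p$ and a number $\mu_p\in[0,1]$ with the following property:
whenever $(f_p,p)$ is used, its mean reward, given the past and this choice, is at least
$\mu_p$. The other rules may return arbitrary rewards in $[0,1]$, even adaptively chosen
ones. Steps 2 and 3 of Appendix~\ref{app:LL} still apply, with conditioning in place of
independence in \eqref{eq:check}. They show that the expected total reward of IUP is at
least $\sum_{t=1}^T\mu_{p_i(t)}-B_i-c_i\sqrt{B_iT}-\sqrt T$. In this setting the other
rules need not have accuracies around which confidence intervals could be formed.

\textbf{Other guarantees for HB:} The bound for Contextual Hedge \cite[Theorem~4]{TYS} is
deduced there from Theorem~\ref{thm:AH} by the Cauchy--Schwarz inequality, so it can be
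based on the present proof. The per-step confidence bound \cite[Corollary~1]{TYS} concerns
the true accuracy of the selected rule. It plays no part in
Theorems~\ref{thm:LL}--\ref{thm:EL}, and we do not reprove it.

\section{Related Works}\label{sec:related}

The shortest proof of the three theorems that we can assemble from earlier work combines
the textbook analysis of upper confidence bound (UCB) policies \cite{Sli} with the analysis
of Hedge in \cite{CZ,Che}. Table~\ref{tab:compare} compares it with the original proof and
with ours.

\begin{table}[h]
\caption{Ingredients of three proofs of Theorems \ref{thm:LL}--\ref{thm:EL}.}
\label{tab:compare}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & \cite{TYS} & \cite{Sli} with \cite{CZ,Che} & This paper\\
\hline
Concentration inequality quoted & self-normalized & Azuma--Hoeffding & none\\
\hline
Exponential moment arguments, quoted or proved & 2 & 2 & 1\\
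\hline
Rules whose estimation error is bounded & all & all & one per cell, one tail\\
\hline
Rules to which Assumption~\ref{ass:holder} is applied & all & all & one per cell\\
\hline
Bound on the suboptimality of the selected rule & needed & needed & not needed\\
\hline
Estimates of $\sum n^{-1/2}$ & 2 & 1 & 0\\
\hline
\end{tabular}
\end{table}

\textbf{Index policies on a partition:} IUP runs a version of UCB \cite{ACF} in every cell,
as in \cite{RZ,LPP} and \cite[Section~8.2]{Sli}. Given the instances, the rewards in a cell
are not identically distributed, so the usual i.i.d.\ theorems do not give
Theorem~\ref{thm:LL} directly. The proof in \cite{TYS} resolves this by a coupling and the
inequality of \cite{APS,RVR}. One can instead insert the Azuma--Hoeffding inequality
\cite{Hoe,Azu} into the argument of \cite[Chapter~1]{Sli}. Either way, one shows that no
rule is badly overestimated, and deduces that the suboptimality of the selected rule is at
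most its confidence width plus a discretization error. Our proof omits both steps.

\textbf{Arguments based on collected rewards:} The closest precedent for Step~2 of
Appendix~\ref{app:LL} is the analysis of regret balancing by Abbasi-Yadkori, Pacchiano and
Phan \cite{APP}. For a different selection rule, they bound the realized regret of each
base algorithm at its last use, assuming a guarantee only for the best one. Esmaeili, Shin
and Slivkins \cite{ESS} show that UCB earns the mean reward of an honest arm, up to $o(T)$
in total, when the other arms are strategic. Thus the robustness noted in the previous
section is known in kind. Our use of it is to remove half of the concentration analysis.

\textbf{Decreasing learning rates:} Passing from one learning rate to the next by Jensen's
inequality is a device found in Kalnishkan and Vyugin \cite{KV}, Gy\"orfi and Ottucs\'ak
\cite{GO}, and Chernov and Zhdanov \cite{CZ,Che}. Lemma~\ref{lem:main} uses it with a
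constant invariant, which removes the running sum of learning rates. For
Theorem~\ref{thm:AH} alone this is a small saving, and \cite{Che} gives a better constant.
The larger saving is that the same induction also supplies the tail bound for IUP.

\textbf{Regret and concentration:} The hypothesis of Lemma~\ref{lem:main} is an averaged
form of the Blackwell condition \cite[Section~2.1]{CL}, and the convexity bound in its proof
is the one used by Hoeffding and Azuma \cite{Hoe,Azu}. For martingales, the lemma loses a
factor of two in the exponent against Azuma's inequality, which the index of IUP can
afford. General connections between regret bounds and tail bounds are developed by Rakhlin
and Sridharan \cite{RS} and by Balsubramani \cite{Bal}.

\section{Conclusion}

We proved the regret guarantees of HB, for the original algorithms and with a smaller
leading constant, from a single inequality for sums of bounded random variables. The
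weights of AH satisfy its hypothesis by construction. One good rule in each cell satisfies
it by independence, and the selection step of IUP carries the conclusion over to all the
other rules.

\appendices

\section{Preliminaries for the Proofs}

\begin{lemma}\label{lem:main}
Let $a>0$, let $\xi_1,\dots,\xi_T$ be random variables in $[-1,1]$, and put
$Z_n:=\xi_1+\dots+\xi_n$ and $Z_0:=0$. Suppose that
\begin{equation}\label{eq:hyp}
\E\big[\xi_n\,e^{aZ_{n-1}/\sqrt n}\big]\le0\qquad\text{for }n=1,\dots,T.
\end{equation}
Then $\Pr(Z_n>2a\sqrt n)<e^{-a^2}$ for $n=1,\dots,T$.
\end{lemma}

\begin{proof}
Let $W_0:=1$ and $W_n:=\E[e^{aZ_n/\sqrt n}]$. We show by induction that $W_n\le e^{a^2}$.
Put $\theta:=a/\sqrt n$ and $\rho:=\sqrt{1-1/n}\le1-1/(2n)$. By convexity,
$e^{\theta\xi_n}\le\cosh\theta+\xi_n\sinh\theta$. Multiplying by $e^{\theta Z_{n-1}}$ and
using \eqref{eq:hyp} gives the first inequality in
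\[
W_n\le\cosh\theta\cdot\E[e^{\theta Z_{n-1}}]
\le e^{\theta^2/2}\,W_{n-1}^{\rho}
\le e^{a^2/(2n)+\rho a^2}\le e^{a^2}.
\]
The second uses $\cosh\theta\le e^{\theta^2/2}$ and Jensen's inequality for the concave map
$u\mapsto u^\rho$ (for $n=1$, the expectation equals $1$). Finally, take expectations in
the pointwise inequality $e^{2a^2}\,\I(Z_n>2a\sqrt n)<e^{aZ_n/\sqrt n}$.
\end{proof}

\section{Proof of Theorem \ref{thm:AH}}\label{app:AH}

For $M=1$ the pseudo-regret is zero. Otherwise, let $a:=\sqrt{\log M}$, so that
$\eta(t)=a/\sqrt t$. The mean reward of the EL at step $t$ is
$\bar v(t):=\sum_j q_j(t)v_j(t)$. Draw a single $J$ uniformly from $\mathcal M$, and set
$\xi_t:=v_J(t)-\bar v(t)$. As a function of $J$, the quantity $e^{\eta(t)Z_{t-1}}$ is
proportional to $q_J(t)$. The expectation in \eqref{eq:hyp} is therefore a multiple of
\[
\sum_{j\in\mathcal M}q_j(t)\big(v_j(t)-\bar v(t)\big)=0.
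\]
Lemma~\ref{lem:main} gives $\Pr(Z_T>2\sqrt{T\log M})<1/M$. Each value of $J$ has
probability $1/M$, so this event is empty. Since $\Reg_{\EL}(T)$ is the largest value of
$Z_T$, the theorem follows. \hfill$\square$

\section{Proof of Theorem \ref{thm:LL}}\label{app:LL}

We omit the index $i$ and condition on the instances throughout. The reward vectors
$(R_f(t))_f$ are then independent over $t$, with $\E[R_f(t)]=\pi_f(x(t))$. Let
$\mathcal T_p:=\{t\le T:p(t)=p\}$, and ignore the cells for which this set is empty.

\emph{Step 1: One rule per cell.} Take $s\in\mathcal T_p$ that maximizes $\pi^*(x(s))$, let
$f_p$ be a most accurate rule at $x(s)$, and put
$\mu_p:=\min_{t\in\mathcal T_p}\pi_{f_p}(x(t))\in[0,1]$. A cell has diameter $\sqrt d/m$.
With $\epsilon:=L(\sqrt d/m)^\alpha$, Assumption~\ref{ass:holder} for $f_p$ gives
$\mu_p\ge\pi^*(x(s))-\epsilon\ge\pi^*(x(t))-\epsilon$ for all $t\in\mathcal T_p$. Hence
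\begin{equation}\label{eq:reduce}
\Reg(T\mid\bs x^T)\le\epsilon T+\E[D],\qquad
\text{where } D:=\sum_{t=1}^T\big(\mu_{p(t)}-V(t)\big)\le T.
\end{equation}

\emph{Step 2: The last use of a pair.} Let $D_{f,p}(t)$ be the sum of $\mu_p-V(l)$ over the
steps $l<t$ at which $(f,p)$ is used. By the definition of the index,
\begin{equation}\label{eq:equiv}
g_{f,p}(t)\ge\mu_p\quad\Longleftrightarrow\quad D_{f,p}(t)\le c\sqrt{N_{f,p}(t)},
\end{equation}
where both sides are true if $N_{f,p}(t)=0$. Let $G$ be the event that
$g_{f_p,p}(t)\ge\mu_p$ for all $p$ and all $t\le T$. IUP picks a largest index, so on $G$
both sides of \eqref{eq:equiv} hold whenever $(f,p)$ is used at step $t$. Apply this at the
last use of the pair, which itself adds at most $1$ to $D_{f,p}$. We get
\[
D_{f,p}(T+1)\le1+c\sqrt{N_{f,p}(T+1)},
\]
which is also true for a pair that is never used. There are at most $B$ pairs, and their
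counts add up to $T$. By the Cauchy--Schwarz inequality, $D\le B+c\sqrt{BT}$ on $G$.
Therefore
\begin{equation}\label{eq:ED}
\E[D]\le B+c\sqrt{BT}+T\Pr(G\text{ fails}).
\end{equation}

\emph{Step 3: The probability of $G$.} Fix $p$. Let $\tau_n$ be the step of the $n$th use
of $(f_p,p)$, and set $\xi_n:=\mu_p-R_{f_p}(\tau_n)$. If there is no $n$th use by step $T$,
set $\tau_n:=\infty$ and $\xi_n:=0$. Then $D_{f_p,p}(t)=Z_n$ for $n=N_{f_p,p}(t)$. Both
$\I(\tau_n=t)$ and $D_{f_p,p}(t)$ are determined by the rewards before step $t$ and the
tie-breaking seed, so they are jointly independent of $R_{f_p}(t)$. Thus, for every
$\theta>0$,
\begin{equation}\label{eq:check}
\E[\xi_ne^{\theta Z_{n-1}}]
=\sum_{t\in\mathcal T_p}\big(\mu_p-\pi_{f_p}(x(t))\big)\,
\E\big[\I(\tau_n=t)\,e^{\theta D_{f_p,p}(t)}\big]\le0.
\end{equation}
Lemma~\ref{lem:main} with $a=c/2$, together with \eqref{eq:constants}, gives
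$\Pr(Z_n>c\sqrt n)<e^{-c^2/4}\le T^{-3/2}$. By \eqref{eq:equiv}, $G$ fails only if
$Z_n>c\sqrt n$ for some cell $p$ and some $1\le n\le|\mathcal T_p|$. There are
$\sum_p|\mathcal T_p|=T$ such choices of $(p,n)$, so $\Pr(G\text{ fails})\le T^{-1/2}$.

Now \eqref{eq:reduce} and \eqref{eq:ED} give \eqref{eq:general}. For \eqref{eq:tuned}, use
$\sqrt T\le c\sqrt{BT}$ and $T^{1/(2\alpha+d)}\le m\le2T^{1/(2\alpha+d)}$. Averaging over
the instances gives the same bounds for $\overline{\Reg}(T)$. \hfill$\square$

\section{Proof of Theorem \ref{thm:EL}}\label{app:EL}

As in \cite{TYS}, add and subtract the reward of LL $i^*$:
\[
\overline{\Reg}_{\EL}(T)=\overline{\Reg}_{i^*}(T)
+\E\Big[\sum_{t=1}^T\big(V_{i^*}(t)-R_{\EL}(t)\big)\Big].
\]
Theorem~\ref{thm:LL} bounds the first term. The rewards of the LLs are independent of the
seed of the EL. Conditioning on them and applying Theorem~\ref{thm:AH} bounds the second
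term by $2\sqrt{T\log M}$. \hfill$\square$

\end{document}
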